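# Approximating the Value of Target Guarding Against Heterogeneous Attackers Is PSPACE-Hard, Even in the Plane with a Prescribed Capture Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the target guarding game of Lee, Das, Shishika and Bakolas. One defender captures slower cooperative attackers in a prescribed order, and the payoff is a weighted sum of a convex function of the capture points. We prove that approximating the Value to inverse-polynomial accuracy is PSPACE-hard when the number of attackers is part of the input. This holds in the obstacle-free plane, with perfect information and polynomially bounded data. For sufficiently slow attackers, we give a matching polynomial-space algorithm. On the hard instances, the known geometric program for the capture points can be solved to the same accuracy in polynomial time. When the speed ratios sum to at most $1/4$, we bound the error of that program and show that the bound is sharp up to a constant. Improving on this bound by any fixed power of the number of attackers is already PSPACE-hard.

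## I. Introduction

In a target guarding game, defenders try to intercept attackers far from a protected area. Such games are usually solved by the geometric method of Isaacs [1]. One finds the points that each attacker can reach safely, optimizes over them, and sends every agent along a straight line. For one defender and one slower attacker, this reduction to a static problem is valid for very general functions of the capture point [2].

Less is known when the defender must capture several attackers in succession. The capture-time version was studied in [3]–[5]. Target guarding has been treated for two cooperative attackers and a half-plane [6]–[8], and for many noncooperative attackers [9]. The closest work is that of Lee, Das, Shishika and Bakolas [10], who allow any number of cooperative attackers with different speeds and weights. They prescribe the capture order and derive a nonconvex program for the capture points. They check the Isaacs equation where this program has a unique minimizer. At ties they expect only a momentary dilemma for the defender, and they leave these states for future work.

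Other studies locate the difficulty of sequential capture in the choice of order [11], [12] or in hidden information [13], [14]. Hardness results for related pursuit games use obstacles, restricted domains or graphs [15]–[17]. The game of [10] has none of these features. It is therefore natural to ask whether the program of [10], or some corrected version of it, solves this game.

We show that, unless NP = PSPACE, no efficiently checkable static program does so in general. Our contributions are the following:

1. Approximating the Value to inverse-polynomial accuracy is PSPACE-hard, even in the plane and with unary data, when the number of attackers is unbounded.
2. For sufficiently slow attackers, a class that contains the hard instances, the problem is PSPACE-complete.
3. When the speed ratios sum to at most $1/4$, the geometric program has an explicit error bound that is sharp up to a constant. Hardness begins just below this bound.

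The proof uses both kinds of heterogeneity in [10]. The weights make elapsed time act as a counter. The speeds determine when each attacker must commit to a choice, and so encode an order of quantifiers. A prolonged dilemma of the defender acts as a fair coin, although the game is deterministic.

Section II formulates the problem, and Section III analyzes the geometric solution. Section IV proves the main results. Section V gives an example, and Section VI concludes.

## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. Logarithms are natural. The coordinates of a planar point $p$ are $X(p)$ and $Y(p)$.

### B. Problem Statement

A defender $D$ and attackers $A_1,\dots,A_m$ start at $x_D^0,x_1^0,\dots,x_m^0\in\mathbb R^n$. The path $x_D$ is $1$-Lipschitz, and the path $x_i$ of $A_i$ is $\nu_i$-Lipschitz, with $\nu_i\in(0,1)$. Put $\nu=\max_i\nu_i$. The target area is $\mathcal T=\{h\le0\}$, where $h$ is convex. With $t_0=0$, the capture times and the payoff are

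$$t_i=\inf\{t\ge t_{i-1}:x_D(t)=x_i(t)\},\qquad J=\sum_{i=1}^m\theta_i\,h(x_i(t_i)),$$

where $\theta_i>0$ and $\sum_i\theta_i=1$. We set $J=-\infty$ if $t_m=\infty$. The defender maximizes $J$, and the attackers jointly minimize it.

A defender strategy is a nonanticipative map from attacker paths to defender paths. An attacker strategy has a sequence of decision times with no finite accumulation point. At each one, it uses the history to choose the next decision time and the paths until then. Define

$$V^-=\sup_{\text{defender strategies}}\ \inf_{\text{attacker paths}}J,\qquad V^+=\inf_{\text{attacker strategies}}\ \sup_{\text{defender paths}}J.$$

Each pair of strategies has a unique outcome, so $V^-\le V^+$. We do not assume equality. Our statements about the Value apply to every number in $[V^-,V^+]$.

An instance has *size* $B$, an integer with $B\ge100$, if:

- $n,m\le B$, and all initial positions have norm at most $B$;
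- $h$ is $B$-Lipschitz and is the maximum of at most $B$ affine functions;
- all speeds, weights, coordinates and coefficients are ratios of integers of absolute value at most $B$.

The instance is *slow* if $100\,m\nu\log B\le1$.

**Problem 1.** The input is a slow instance of size $B$, with $B$ in unary, and a rational number $c$. Decide whether $V^+\le c$ or $V^-\ge c+1/B$, given that one of the two holds.

**Remark 1.** In [10], a capture counts only outside $\mathcal T$. The strategies in our hardness proof make every capture occur outside $\mathcal T$, so hardness holds under either convention. Proposition 1 and Theorem 2 use the convention stated above.

## III. Preliminary: Geometric Solution

For $\mathbf p=(p_1,\dots,p_m)$ and $p_0=x_D^0$, let $\ell_j(\mathbf p)=\sum_{i\le j}\|p_i-p_{i-1}\|$. The program of [10] is

$$V=\min_{\mathbf p}\Big\{\sum_j\theta_jh(p_j):\ \|p_j-x_j^0\|\le\nu_j\ell_j(\mathbf p),\ j\in[m]\Big\}.\tag{P}$$

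We use a variant of classical parallel pursuit [18], which we call *homing*. Suppose that $\nu\le1/4$ and that $D$ is at $z$. The defender fixes the current line of sight to the attacker and advances along it at speed $\sqrt{1-\nu^2}$. Meanwhile it copies the attacker's motion perpendicular to that line. Its speed is at most $1$, and the gap closes at rate at least $\sqrt{1-\nu^2}-\nu$. If capture occurs at $p$, then

$$\text{duration of homing}\le\|p-z\|/\sqrt{1-\nu^2}.\tag{1}$$

Let $K$ be the Lipschitz constant of $h$, let $\bar\ell=\ell_m(x_1^0,\dots,x_m^0)$, and define

$$\mathcal E=K\nu^2\bar\ell\sum\nolimits_i\theta_i\nu_i.$$

**Proposition 1.** *Suppose that $h$ is Lipschitz and $\sum_i\nu_i\le1/4$. Then*

$$V-6\mathcal E\le V^-\le V^+\le V.$$

*For fixed $n$ and such instances of size $B$, the number $V$ can be computed to within $\epsilon$ in time polynomial in $B$ and $1/\epsilon$.*

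*Proof.* A feasible $\mathbf p$ satisfies $\ell_m\le\bar\ell+2\ell_m\sum_i\nu_i$, so $\ell_m\le2\bar\ell$. Hence (P) has a minimizer.

*Upper bound.* Let each attacker run straight to its point $p_j$ in a minimizer and stop there. Suppose that $A_1,\dots,A_{j-1}$ are captured at $p_1,\dots,p_{j-1}$, and that $A_j$ is captured on its way. The faster defender could then reach $p_j$ strictly before time $\|p_j-x_j^0\|/\nu_j\le\ell_j(\mathbf p)$, which is impossible. Thus $V^+\le V$.

*Repairing constraints.* Suppose that $\|p_j-x_j^0\|\le\nu_j(\ell_j(\mathbf p)+\delta)$ for all $j$. Move each $p_j$ toward $x_j^0$ by $2\nu_j\delta$, stopping at $x_j^0$ if it is reached. Every $\ell_j$ decreases by at most $4\delta\sum_i\nu_i\le\delta$, so the new points are feasible. Therefore

$$\sum\nolimits_j\theta_jh(p_j)\ge V-2K\delta\sum\nolimits_j\theta_j\nu_j.\tag{2}$$

*Lower bound.* Let $D$ home on each attacker in turn, and let $\mathbf p$ be the capture points. By (1), $\sqrt{1-\nu^2}\,t_j\le\ell_j(\mathbf p)$. Since $\ell_m(\mathbf p)\le\bar\ell+t_m/2$, we get $t_m\le3\bar\ell$ and $t_j\le\ell_j(\mathbf p)+3\nu^2\bar\ell$. Now apply (2) with $\delta=3\nu^2\bar\ell$.

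*Computation.* Restrict $p_j$ to the points of $x_j^0+\nu_j\zeta\mathbb Z^n$ within $4mB\nu_j$ of $x_j^0$. Round each leg length up to a multiple of $\zeta$, and call the partial sums $\hat\ell_j$. Require $\|p_j-x_j^0\|\le\nu_j(\hat\ell_j+n\zeta)$.

Rounding a minimizer toward the initial positions gives an admissible sequence of cost at most $V+Kn\zeta$. Every admissible sequence satisfies (2) with $\delta=(m+n)\zeta$. Dynamic programming over $(j,p_j,\hat\ell_j)$ finds the best one in time polynomial in $B$ and $1/\zeta$. ∎

## IV. Main Results

**Theorem 1.** *Problem 1 is PSPACE-hard. This remains true when $n=2$, $h$ is the maximum of six affine functions, $\mathcal T$ is nonempty, and $D$ can guarantee that all attackers are captured outside $\mathcal T$. For each fixed $a>0$, it is also PSPACE-hard to approximate the Value of such instances to within $\mathcal E/m^a$.*

The proof also applies to an explicit real-analytic convex smoothing of $h$, which meets the smoothness assumption of [10].

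**Theorem 2.** *For a slow instance of size $B$, one can compute, in space polynomial in $B$, a number $g$ such that*

$$g-\frac1{4B}\le V^-\le V^+\le g+\frac1{4B}.$$

*Consequently, Problem 1 is PSPACE-complete.*

Subsections A–E prove Theorem 1, and Subsection F proves Theorem 2.

### A. A Counter Game with Early Commitments

A *counter game* has $N$ steps and the following data:

- an integer $M\le N$ and integer increments $a_k\in[M/2,M]$;
- integer intervals $[\alpha_k,\beta_k]\subset[-N^3,N^3]$;
- a set $R\subset[N]$ of random steps;
- a commitment index $c(j)\in[j]$ for each $j\notin R$.

At step $k$, a single player first fixes all bits $b_j\in\{0,1\}$ with $c(j)=k$. If $k\in R$, the bit $b_k$ is then drawn by a fair coin and revealed. The play *fails* if $s_k=\sum_{i\le k}a_ib_i\notin[\alpha_k,\beta_k]$ for some $k$. Let $F$ be the least achievable probability of failure.

**Lemma 1.** *It is PSPACE-hard to distinguish $F=0$ from $F\ge1/N$.*

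We use the following form of IP = PSPACE [19]; see also [20]. Let $\varphi(y_1,\dots,y_v)$ be a 3-CNF formula whose variables are set in order. Each is designated to be set either by a fair coin or by a player who sees all earlier values. It is PSPACE-hard to distinguish whether the largest probability of satisfying $\varphi$ is $1$ or at most $1/2$. This follows by applying the Cook–Levin encoding to a public-coin verifier with perfect completeness.

The proof combines two known ideas: a random spot check in place of a large memory, as in [21], and a quantifier order that differs from the reading order, as in [22].

*Proof.* *Step 1: a small automaton.* Choose $q$ with $8v\le2^q<16v$. Consider the following sequence of bits. For $i=1,\dots,v$, it contains $y_i$ followed by $q$ coins. Then, for each clause, it contains a *copy* of each variable of that clause. The player must fix all copies of $y_i$ just before the first of the $q$ coins following $y_i$.

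An automaton, whose transitions may depend on the position, reads this sequence. It has one register, initially empty. If the $q$ coins following $y_i$ are all zero and the register is empty, it stores $(i,y_i)$. It rejects if some clause is falsified by its copies, or if a copy contradicts the register. It needs $S=O(v)$ states.

If $\varphi$ can be satisfied surely, honest copies ensure acceptance. Suppose instead that the satisfaction probability is at most $1/2$. The extra independent coins do not increase it. Say that the player *cheats at $i$* if some copy of $y_i$ differs from $y_i$.

If cheating has probability at most $1/4$, rejection has probability at least $1/4$. Otherwise, note that the register is ever filled with probability at most $v2^{-q}\le1/8$. So, with probability at least $1/8$, the first cheat occurs while the register is empty. That cheat is then detected with conditional probability at least $2^{-q}$. In both cases, rejection has probability at least $1/(128v)$.

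*Step 2: simulation by a counter.* Put $U=4S$, $P=6U$ and $M=8U$. The *content* of the counter is $s_k$ plus a predetermined offset. Adding a constant to the content is free, since it only shifts later intervals. Each auxiliary bit below is chosen at its own step.

Let $P'\in[M/2,M]$. A content in $[0,2P')$ can be reduced modulo $P'$ in one step: subtract $P'$, offer the increment $P'$, and require the content to lie in $[0,P'-1]$. Exactly one bit avoids failure.

Next, let the content $s$ and a threshold $\alpha$ lie in $[0,U)$, and let $-\alpha\le d\le0$. Add $P-\alpha$ and reduce modulo $P$. Then add $\alpha+d$ and reduce modulo $P+d$. The result is $s$ if $s<\alpha$, and $s+d$ otherwise.

These operations implement any map $f$ of $\{0,\dots,2S-1\}$ into itself. First add $2S$. Then, for $\alpha=4S-1,\dots,2S$ in decreasing order, use $d=f(\alpha-2S)-\alpha$. Exactly one of these operations changes the content, and it produces the required value.

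We store twice the state of the automaton. To read a bit, use it in a step with increment $P+1$ and a vacuous interval, and then reduce modulo $P$. The content is now twice the state plus the bit, and a suitable $f$ performs the transition.

Each copy of $y_i$ is committed at the step that reads the first coin after $y_i$. The last map sends exactly the accepting outcomes to $0$, and we narrow the last interval to content $0$. Then $F$ equals the least rejection probability. Finally, append vacuous steps until $N\ge\max\{M,128v\}$. The offset changes by at most $2M$ per step, so the intervals lie in the required range. ∎

### B. Geometric Construction

Fix a counter game. By padding, we may assume that $N$ exceeds any required constant. Let $L=N^{2C}$, where $C$ is a sufficiently large integer constant. We write $\tilde O(f)$ for a quantity bounded in absolute value by $f$ times a polynomial in $N$ that does not depend on $C$.

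We first work with unnormalized weights and the function

$$h_0(X,Y)=X+1+12(|X|-1)_++12Y_+ .$$

Denote the resulting payoff by $J_0$. Let $q_0=(-1,0)$ and $q_1=(1,0)$. Note that $h_0\ge(X+1)_+$ and $h_0(q_b)=2b$. Set

$$\mu=L^{-4},\quad \varepsilon=\frac2{NL},\quad H=3NL,\quad r_k=\frac{a_k}{2M},\quad \Lambda_k=1+\varepsilon(N-k+1),$$

$$d_k=2L+2-2r_k,\qquad T_k^-=\sum_{i\le k}d_i+\frac{\alpha_k}M,\qquad T_k^+=\sum_{i\le k}d_i+\frac{\beta_k}M.$$

The defender starts at $q_0$. The attackers form $N$ consecutive *stages*. Stage $k$ consists of the following five, listed in capture order.

| Attacker | Initial position | Speed | Weight |
|---|---|---|---|
| base | $(0,-L)$ | $\mu$ | $1$ |
| switch | $(0,0)$ | $\nu^{(k)}$ | $\Lambda_kr_k$ |
| pivot | $w_k=(-r_k,0)$ | $\mu$ | $1$ |
| lower clock | $(-1+\mu T_k^-,0)$ | $\mu$ | $\varepsilon/\mu$ |
| upper clock | $(-1+\mu T_k^+,0)$ | $\mu$ | $\varepsilon/\mu$ |

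Stage $N$ ends with one more clock, at $(-1+\mu H,0)$, with speed $\mu$ and weight $1/\mu$. The switch speeds are given by

$$\frac1{\nu^{(k)}}=\begin{cases}L/2,&k\in R,\\ 2L(k-c(k))+3L/2,&k\notin R.\end{cases}\tag{3}$$

Switch $k$ will represent the bit $b_k$ by being captured at $q_{b_k}$. Since

$$\|q_b-w_k\|+\|w_k-q_0\|=2-2r_k+a_kb/M,\tag{4}$$

the elapsed time then records the counter.

Let $p_k$ now denote the capture point of switch $k$. A clock with parameter $T$ that is captured at time $t$ has $h_0\ge\mu(T-t)_+$. Equality holds if it runs to $q_0$ and stops there. This motivates the function

$$\Phi(u,p)=C_1+H-u_N+\varepsilon\sum_k\big[(T_k^--u_k)_++(T_k^+-u_k)_+\big]+\sum_k\Lambda_kr_kh_0(p_k).$$

Here $u_k$ stands for the capture time of the clocks of stage $k$, and $C_1$ is the sum of $h_0$ over the initial positions of all bases and pivots. The function $\Phi$ is nonincreasing in each $u_k$.

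Put $u_0=0$ and $C_2=C_1+H+\varepsilon\sum_kT_k^+$. The identity $(T-u)_+=T-u+(u-T)_+$ and summation by parts give

$$\Phi=C_2-\sum_k\Lambda_k\big[u_k-u_{k-1}-r_kh_0(p_k)\big]+\varepsilon\sum_k\operatorname{dist}\big(u_k,[T_k^-,T_k^+]\big).\tag{5}$$

Let $\kappa_k=3/2$ for $k\in R$ and $\kappa_k=1$ otherwise. The reference payoff is the rational number

$$J^\star=C_2-\sum\nolimits_k\Lambda_k(d_k+\kappa_k/L).$$

The next lemma shows that a switch loses by being captured away from $q_0$ and $q_1$. Write $e(p)=\min\{1,\|p-q_0\|,\|p-q_1\|\}$.

**Lemma 2.** *For $r\in[1/4,1/2]$, $w=(-r,0)$ and every $p\in\mathbb R^2$,*

$$\psi(p):=Y(p)+\|p-w\|-rh_0(p)\le1-r-e(p)/4.$$

*Proof.* Let $p'$ be the projection of $p$ onto $[-1,1]\times(-\infty,0]$, and write $p-p'=(\delta_1,\delta_2)$, so that $\delta_2\ge0$. Then

$$\psi(p)-\psi(p')\le(1-11r)|\delta_1|+(2-12r)\delta_2\le-\|p-p'\|.$$

Since $e$ is $1$-Lipschitz, it suffices to treat $p=(X,-s)$ with $|X|\le1$ and $s\ge0$.

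Put $u=|X+r|$ and $\delta=1-|X|$. Considering $X\ge-r$ and $X\le-r$ separately gives $u-r(X+1)\le1-r-\delta/2$. Also, $\sqrt{u^2+s^2}\le u+s-\min\{u,s\}/2$. Hence

$$\psi(p)\le1-r-\tfrac12\min\{\delta+u,\ \delta+s\}.$$

Finally, $\delta+u\ge1/2\ge e(p)/2$ and $\delta+s\ge e(p)$. ∎

### C. Strategy of the Attackers

**Lemma 3.** *If $F=0$, the attackers can guarantee $J_0\le J^\star+\tilde O(L^{-2})$ while staying in the strip $|Y|\le L$.*

*Proof.* Bases and pivots stand still. Clocks run to $q_0$ and stop. The switches follow a counter-game strategy that avoids failure for every sequence of coins.

Let $Z_k=L/2+\sqrt{L^2/4+1}$ for $k\in R$, and $Z_k=\sqrt{L^2+1}$ otherwise. Starting from $\hat u_0=0$, define

$$\hat t_k=\hat u_{k-1}+\sqrt{L^2+1}-\mu H,\qquad \hat u_k=\hat t_k+Z_k+2-2r_k+\frac{a_kb_k}M-\mu H.$$

Note that $\hat t_k=(2k-1)L+O(N)$ depends only on $b_1,\dots,b_{k-1}$. Switch $k$ waits at the origin until $b_k$ is set. It then runs to $q_{b_k}$ and stops. The bits are set as follows.

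- For $k\notin R$, the counter-game strategy sets $b_k$ at time $2L(c(k)-1)$.
- For $k\in R$, the attackers observe $D$ at time $\hat t_k+L/2$. They choose $b_k$ so that $X(q_{b_k})X(x_D)\le0$.

These decisions occur in the order required by the counter game. By (3), switch $k$ reaches $q_{b_k}$ by time $\hat t_k+L$.

We show inductively that base $k$ is captured no earlier than $\hat t_k$, and the clocks of stage $k$ no earlier than $\hat u_k$. The claim for base $1$ is clear. Assume it for base $k$. After that capture, $D$ cannot reach the line $Y=0$ before time $\hat t_k+L$, so $p_k=q_{b_k}$.

We claim that the switch is captured no earlier than $\hat t_k+Z_k$. For $k\notin R$, this is the triangle inequality. For $k\in R$, there are two cases.

- If the base is still uncaptured at the observation time, the switch survives until at least $\hat t_k+3L/2$.
- Otherwise, $Y(x_D)\le-L/2$ at the observation time. By the choice of $b_k$, we then have $\|x_D-q_{b_k}\|\ge\sqrt{L^2/4+1}$.

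All clocks stay within $\mu H$ of $q_0$, so (4) completes the induction.

It follows that $J_0\le\Phi(\hat u,p)$. Moreover,

$$\hat u_k-\hat u_{k-1}=d_k+a_kb_k/M+\kappa_k/L+\tilde O(L^{-3}),$$

and $r_kh_0(p_k)=a_kb_k/M$. Since the play does not fail, each distance in (5) is $\tilde O(L^{-1})$. Substituting in (5) proves the lemma. ∎

### D. Strategy of the Defender

**Lemma 4.** *The defender has a strategy that captures all attackers by time $H$ and guarantees*

$$J_0\ge J^\star+\frac1{N^2L}\Big(F-\frac1{8N}\Big)-\tilde O(L^{-3/2}).$$

*Proof.* *Step 1: the strategy.* The defender catches bases, pivots and clocks by pure pursuit. After capturing base $k$, it moves to $(0,-L)$ and begins *ascent $k$*.

It also records a play of the counter game. At the start of ascent $k$, for each $j$ with $c(j)=k$, it sets $b_j=1$ if switch $j$ has $X\ge0$, and $b_j=0$ otherwise.

If $k\in R$, let $F_k^b$ be the least failure probability given the recorded history and $b_k=b$. Put

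$$\xi_k=-\frac{F_k^1-F_k^0}{4N^2}.$$

In this case $b_k$ is recorded after the capture, as $1$ if $X(p_k)\ge0$ and $0$ otherwise. In all cases, let $\sigma_k=2b_k-1$.

Measure time $t$ from the start of the ascent. For $0\le t\le L-\sqrt L$, the defender's horizontal position is

$$X(t)=\begin{cases}\sigma_kt/L,&k\notin R,\\ \xi_k\big(1-|2t/L-1|\big)+\chi(t),&k\in R.\end{cases}$$

Here $\chi(t)$ is the horizontal position of switch $k$, clipped to the interval $[-\rho(t),\rho(t)]$ with $\rho(t)=(2t/L-1)_+$. As a median of three $(2/L)$-Lipschitz functions, $\chi$ is $(2/L)$-Lipschitz.

The defender moves upward at speed $\sqrt{1-\dot X^2}$. At time $L-\sqrt L$, it starts homing on the switch.

*Step 2: estimates valid in every play.* Until time $H$, all switches stay within $6N$ of the origin. Bases, pivots and clocks stay within $\tilde O(L^{-3})$ of $(0,-L)$, $w_k$ and $q_0$, respectively. Under these bounds, (6) below shows that each stage takes at most $2L+\tilde O(1)$. By induction, the play therefore ends before $H$, and the bounds hold throughout.

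Let $(X_k,Y_k)$ be the point where homing starts, and let

$$E_k=\frac12\int_0^{L-\sqrt L}\dot X^2\,dt=O(L^{-1}).$$

Since $1-s/2-s^2\le\sqrt{1-s}\le1$ for $s\in[0,1]$,

$$-\sqrt L-E_k-O(L^{-3})\le Y_k\le-\sqrt L.$$

In particular, the switch is not captured before homing starts, and $Y(p_k)-Y_k\ge\sqrt L/2$. Homing lasts at most $2\sqrt L$.

Use (1), with $\nu\le2/L$, and the inequality $\sqrt{x^2+y^2}\le y+x^2/(2y)$ for $y>0$. The whole ascent then takes at most

$$L+Y(p_k)+G_k+O(L^{-3/2}),\qquad G_k:=E_k+\frac{(X(p_k)-X_k)^2}{\sqrt L}.$$

Thus stage $k$ takes at most

$$\Delta_k:=\sqrt{L^2+1}+L+Y(p_k)+G_k+\|p_k-w_k\|+1-r_k+\omega,\tag{6}$$

for a fixed $\omega=\tilde O(L^{-3/2})$. Put $\bar u_k=\sum_{i\le k}\Delta_i$ and $e_k=e(p_k)$. The clocks of stage $k$ are captured by time $\bar u_k$, so

$$J_0\ge\Phi(\bar u,p)-\tilde O(L^{-3}).\tag{7}$$

By Lemma 2,

$$\Delta_k-r_kh_0(p_k)\le d_k+\frac1{2L}+G_k-\frac{e_k}4+\omega.\tag{8}$$

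We always have $G_k=\tilde O(L^{-1/2})$. If some $e_k\ge N^{-3}$, then (5), (7) and (8) give $J_0\ge J^\star+N^{-3}/5$, which is more than required. Assume from now on that $e_k<N^{-3}$ for all $k$.

*Step 3: commitments are binding.* We claim that $\|p_k-q_{b_k}\|=e_k$. For $k\in R$, this holds by the definition of $b_k$.

For $k\notin R$, the time between recording $b_k$ and capturing switch $k$ is at most

$$2L(k-c(k))+L+\tilde O(1)\le1/\nu^{(k)}-L/4.$$

Since $1/\nu^{(k)}\le2NL$, the switch travels at most $1-1/(8N)$ in this time. When $b_k$ was recorded, its distance from $q_{1-b_k}$ was at least $1$. It therefore cannot end within $N^{-3}$ of that point, which proves the claim.

By (4) and (6), we now have $\bar u_k=\sum_{i\le k}d_i+s_k/M+O(N^{-2})$. If the recorded play fails at step $k$, the corresponding distance in (5) is at least $1/M-O(N^{-2})\ge1/(2N)$. Hence

$$\varepsilon\sum_k\operatorname{dist}\big(\bar u_k,[T_k^-,T_k^+]\big)\ge\frac{\mathbf 1_{\rm fail}}{N^2L}.\tag{9}$$

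*Step 4: the cost of an ascent.* For $k\notin R$, we have $E_k\le1/(2L)$ and $|X(p_k)-X_k|\le e_k+L^{-1/2}$.

Now let $k\in R$, and put $\chi_k=\chi(L-\sqrt L)$. We have $\dot X=2\xi_k/L$ before time $L/2$, and $\dot X=\dot\chi-2\xi_k/L$ afterward. Expanding the square and using $|\dot\chi|\le2/L$ gives

$$E_k\le(1+2\xi_k^2-2\xi_k\chi_k)/L.$$

The switch moves at most $4/\sqrt L$ during homing, and $\rho(L-\sqrt L)=1-2/\sqrt L$. Therefore

$$|\chi_k-\sigma_k|\le e_k+6/\sqrt L,\qquad |X(p_k)-X_k|\le2e_k+8/\sqrt L.$$

In both cases, the terms involving $e_k$ contribute $O(e_k/\sqrt L)$ to $G_k$. They are absorbed by $-e_k/4$ in (8). Setting $\xi_k=0$ for $k\notin R$, we obtain

$$\Delta_k-r_kh_0(p_k)\le d_k+\frac{\kappa_k+2\xi_k^2-2\xi_k\sigma_k}L+\tilde O(L^{-3/2}).\tag{10}$$

*Step 5: telescoping.* Follow the least conditional failure probability along the recorded play. It starts at $F$ and ends at $\mathbf 1_{\rm fail}$. A choice of the player cannot decrease it. At a random step, it changes by

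$$F_k^{b_k}-\tfrac12(F_k^0+F_k^1)=-2N^2\xi_k\sigma_k.$$

Thus every recorded play satisfies

$$N^{-2}\mathbf 1_{\rm fail}+2\sum\nolimits_k\xi_k\sigma_k\ge N^{-2}F.\tag{11}$$

Finally, $2\sum_k\xi_k^2\le1/(8N^3)$ and $\Lambda_k=1+O(L^{-1})$. Substituting (9)–(11) in (5) and (7) proves the lemma. ∎

### E. Proof of Hardness

*Proof of Theorem 1.* Apply the construction to the counter games of Lemma 1. Divide all weights by their sum $W\le2L^4$, and set

$$h=h_0+1+\eta Y,\qquad\eta=L^{-8}.$$

This is the maximum of six affine functions. The target contains $(-1,-2L^8)$ and lies in $\{Y\le-L^8\}$.

Under the strategy of either Lemma 3 or Lemma 4, every capture has $|Y|\le2L$. All captures therefore occur outside $\mathcal T$, and

$$J=1+\big(J_0+O(L^{-3})\big)/W.\tag{12}$$

In particular, Lemma 4 shows that $D$ can guarantee capture outside $\mathcal T$, whatever the value of $F$.

Let $c=1+\big(J^\star+1/(4N^3L)\big)/W$ and $\Gamma=1/(2N^3LW)$. For large $C$, the two lemmas give

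$$F=0\ \Longrightarrow\ V^+\le c,\qquad\qquad F\ge1/N\ \Longrightarrow\ V^-\ge c+\Gamma.$$

The unnormalized weights are multiples of $1/(2MNL)$, and the instance has size $B=L^9$. It is slow, because $\nu\le2/L$ and $m=5N+1$. Also $\Gamma\ge1/B$. Since $B$ is polynomial in $N$, the reduction takes polynomial time.

For the last assertion, append $N^{\lceil5/a\rceil}$ attackers at $q_0$, each with speed $\mu$ and unnormalized weight $1$. Let $C$ depend on $a$. The new attackers change times and payoffs by $\tilde O(L^{-3})$, so all conclusions above persist. We have $K\le18$, $\bar\ell\le3NL$ and $\sum_i\theta_i\nu_i\le2/W$. Hence

$$\mathcal E\le\frac{432N}{LW}=864N^4\,\Gamma.\tag{13}$$

Thus $\mathcal E/m^a<\Gamma/2$ for large $N$, and this accuracy separates the two cases.

To smooth $h$, write $(|X|-1)_+=(X-1)_++(-X-1)_+$. Then replace each $s_+$ in $h_0$ by $(s+\sqrt{s^2+\eta^2})/2$. The result is convex, real-analytic and within $18\eta$ of $h$. The two properties of the target and (12) remain true. ∎

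**Remark 2.** Suppose that the Value were, to within $1/(4B)$, the minimum of a static problem whose near-optimal solutions have polynomial length and can be checked in polynomial time. Then Problem 1 would be in NP. So no program of this kind exists, convex or not, unless NP = PSPACE.

### F. A Polynomial-Space Algorithm

*Proof of Theorem 2.* We let each side follow a virtual play of a finite game, in the spirit of control with a guide [23]. Put $\tau=B^{-6}$ and $\Theta=\lceil60mB\log B\rceil$. Slowness gives $\nu\Theta\le B$.

*The finite game.* There are at most $\Theta/\tau$ rounds. In each round, the attackers first move by vectors of length at most $\nu_i\tau$. The defender then moves by a vector of length at most $(1+\tau)\tau$. All coordinates of moves are multiples of $\tau^2/(B\Theta)$. Rounding the moves of a path toward zero thus causes a total error of at most $\tau$. The attackers remain in the ball $\mathcal B$ of radius $2B$ about the origin.

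Before each round and after the last, there is an *exchange*. The attackers may surrender the current attacker $A_i$. If they decline, the defender may capture it, provided that it is within $5\tau$. In either event, the defender is placed at the position $x$ of $A_i$, the amount $\theta_ih(x)$ is scored, and the exchange is repeated for $A_{i+1}$.

The score is $-\infty$ if some attacker remains at the end. Depth-first search computes the value $g$ of this game in space polynomial in $B$.

*The bound on $V^+$.* The attackers play optimally in a virtual game and execute their virtual moves in real steps of duration $\tau$. If the virtual $A_i$ is removed before the real one is captured, the virtual game is suspended. All attackers then stand still until the end of the step in which the real capture occurs. If it never occurs, $J=-\infty$.

We must supply the virtual defender's moves. Let $s$ be the time since $A_i$ became current. Let $y$ and $z$ be the real positions of $A_i$ and $D$, and let $\Pi$ be the projection onto $\mathcal B$. Define

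$$z'=y+\lambda(s)(\Pi z-y),\qquad\lambda(s)=\big(1-\tau(e^{s/(8B)}-1)\big)_+.$$

Since $|\dot\lambda|\le(\tau+1-\lambda)/(8B)$, the speed of $z'$ is at most

$$\lambda+(1-\lambda)\nu+4B|\dot\lambda|\le1+\tau.$$

The virtual defender copies the rounded moves of $z'$. It captures at the first exchange with $\|z'-y\|\le2\tau$. This inequality holds whenever the real capture occurred within the last $\tau$ time units. So no virtual removal comes later than the end of the step containing the real capture.

By induction, when $A_i$ becomes current, either $i=1$ or the real $A_{i-1}$ was captured within the last $\tau$ time units. The two defenders are then within $2\tau$ of each other. Hence the virtual defender stays within $3\tau$ of $z'$, and its capture is legal.

Moreover, $\lambda$ vanishes at $s=8B\log(1+1/\tau)$. Each attacker is therefore removed within virtual time $60B\log B$, and the virtual play finishes in time. Its score is at most $g$, and corresponding capture points differ by at most $\tau$. Thus $V^+\le g+B\tau$. In particular, $g$ is finite by Proposition 1.

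*The bound on $V^-$.* Now the virtual defender plays optimally. In round $r$, the virtual attackers copy the rounded real moves made during $[(r-1)\tau,r\tau]$. The real defender repeats the following procedure.

1. Go straight to the virtual defender's position. If the current attacker is captured at any moment of this trip, let the virtual attackers surrender it, and restart.
2. On arrival, let the virtual attackers decline to surrender. If the virtual defender captures, catch the real attacker by pure pursuit, and restart.
3. Otherwise, let $r$ be the next round. Wait until time $r\tau$ if necessary, play that round virtually, and restart.

The *lag* is the real time minus $\tau$ times the number of rounds played. As long as it is at most $\delta=3\tau\Theta$, real and virtual attackers differ by at most $\varrho=\tau+\nu\delta$. Each removal then adds at most $(5\tau+\varrho)/(1-\nu)+\varrho\le13\varrho$ of extra travel. The lag is therefore at most

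$$2\tau+\tau\Theta+13m\varrho<\delta,$$

so it never reaches $\delta$.

All real attackers are thus captured, each within $\varrho\le4B\tau$ of its virtual capture point. Hence $V^-\ge g-4B^2\tau$. Both errors are below $1/(4B)$, and comparing $g$ with $c+1/(2B)$ solves Problem 1. ∎

## V. Illustrative Example

A single random stage shows what the geometric program misses. If the switch commits to an endpoint at once, the ascent takes

$$\sqrt{L^2+1}=L+\frac1{2L}+O(L^{-3}).$$

If it waits at the midpoint and then runs to the endpoint farther from $D$, the ascent takes at least

$$\frac L2+\sqrt{\frac{L^2}4+1}=L+\frac1L+O(L^{-3}).$$

The dilemma thus lasts for half of the ascent and doubles the defender's detour. The later attackers turn this delay into payoff.

**Proposition 2.** *There are slow planar instances with arbitrarily many attackers for which $V-V^+\ge\mathcal E/1000>0$.*

*Proof.* Apply the construction with $R=[N]$ and vacuous intervals, so that $F=0$. A feasible point of (P) has total length at most $\bar\ell/(1-2\sum_i\nu_i)\le H$. The position bounds in Step 2 of Lemma 4 therefore apply. Ascent $k$ has length at most

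$$L+Y(p_k)+\frac{X(p_k)^2}{2(L-6N)}+\tilde O(L^{-3}),$$

and $X(p_k)^2\le1+\tilde O(e(p_k))$. By Lemma 2, the length of stage $k$ minus $r_kh_0(p_k)$ is at most $d_k+1/L+\tilde O(L^{-2})$.

Apply (5) with $u_k$ equal to the length through stage $k$. Since every $\kappa_k=3/2$, the unnormalized cost is at least $J^\star+N/(2L)-\tilde O(L^{-2})$. The claim follows from Lemma 3, (12) and (13). ∎

## VI. Conclusion

We have shown that prescribing the capture order does not make cooperative target guarding tractable, unless P = PSPACE. For slow attackers in the plane, the geometric program gives the Value to within $O(\mathcal E)$ in polynomial time. Accuracy $\mathcal E/m^a$ is PSPACE-hard for every fixed $a>0$, and Problem 1 is PSPACE-complete.

The hard instances use many attackers, widely varying speeds and weights, and a distant target with a specially chosen proximity function. Our results do not settle the complexity for a disk with $h(x)=\|x\|^2-r^2$, for equal speeds, or for a fixed number of attackers.
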